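# Warm-Starting All-Pairs Shortest Paths from the Previous Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polak and Schmidt showed that All-Pairs Shortest Paths (APSP) can be solved in time $O(n^{2.83})$, plus an error term, given a predicted certificate. Their algorithm needs fast matrix multiplication, their error is defined through the algorithm's own estimates, and optimal certificates are NP-hard to learn.

We give a warm start whose prediction is a distance matrix, such as that of an earlier instance. For every pair of vertices, rank all vertices by the detour they cause. Let $K\le n^4$ be the number of inversions between the predicted and the true rankings, and let $\eta\le n^2$ be the number of pairs with more than $\sqrt n$ inversions. After preprocessing the prediction, we solve real-weighted APSP in expected time
$$\tilde O\big(n^{2.5}+\min\{\eta n,\ n\sqrt K\}\big),$$
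without matrix multiplication. Both error terms are conditionally optimal for combinatorial algorithms. The preprocessing need not be trusted, and a single sample suffices for learning. On a sequence of graphs the algorithm renews its own certificate, so the cubic preprocessing is paid only once. The bound in terms of $K$ extends to interval dynamic programs such as weighted parsing.

## 1 Introduction

In the All-Pairs Shortest Paths (APSP) problem, the input is a directed graph $G=(V,E,w_G)$ on $n$ vertices and the output is its distance matrix $D$. The textbook algorithms take $O(n^3)$ time. Alman and Vassilevska Williams [2] recently broke this bound, but their exponent and the improvements known to us (e.g., [10, 17]) remain above $2.9$. Fredman [12] showed fifty years ago that $O(n^{2.5})$ additions and comparisons suffice, though no algorithm is known that selects them this quickly.

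Polak and Schmidt [15] asked whether similar instances, such as successive snapshots of one network, can be solved faster. We study this question when the only source of information is the instances themselves.

> *How much faster can we solve an APSP instance after solving a similar one, and can the speedup be sustained while the instances drift?*

**What is known?** The algorithm of [15] receives, for each pair $(u,v)$, a list of about $n^{0.83}$ vertices predicted to cause the smallest detours. It runs in time $O(n^{2.83})$, plus $O(n)$ for each pair whose estimate is wrong or cannot be verified. Verification uses dominance products, following Chan, Vassilevska Williams, and Xu [9]. The bound would be $n^{2.75}$ even if the matrix multiplication exponent $\omega$ were $2$. The algorithm does not output lists for the next snapshot. These are computed separately, in cubic time.

**Must a warm start be co-nondeterministic?** It is argued in [15] that an algorithm with a perfect but untrusted prediction is a co-nondeterministic algorithm, and that this constrains the error measure. The co-nondeterministic algorithms of [7, 9] take time at least $n^{(3+\omega)/2}$. A small failure probability removes this constraint, because the prediction can then carry a Merlin–Arthur proof. Such proofs are known for integer-weighted APSP [1], but each is valid for one fixed input. We therefore attach a proof about the *prediction*, which stays valid whichever graph arrives.

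### 1.1 Our contribution

**Error definition.** For a matrix $M\in(\mathbb R\cup\{\infty\})^{V\times V}$, put
$$\ell^M_{uv}(w)=M[u,w]+M[w,v].$$
We say that $w$ ***beats*** $r$ for the pair $(u,v)$ in $M$ if $\ell^M_{uv}(w)<\ell^M_{uv}(r)$. In other words, $w$ causes a strictly smaller detour than $r$.

The prediction is an arbitrary matrix $\hat D$. An ***inversion*** of $(u,v)$ is an ordered pair $(w,r)$ such that $w$ beats $r$ for $(u,v)$ in the true matrix $D$ but not in $\hat D$. Let $K_{uv}$ be the number of inversions of $(u,v)$, and define
$$K=\sum_{u,v}K_{uv},\qquad \eta=\big|\{(u,v):K_{uv}>\sqrt n\}\big|.$$
Thus $K/n^3$ is the average number of vertices that a vertex overtakes in a ranking. Only orders matter, so every distance may change by a large amount while $K$ stays zero.

**Certificate.** Let $R\subseteq V$ be a set of $s\ge1$ vertices, called ***pivots***. Define
$$C_R(M)=\{(u,w,v): w\text{ beats every }r\in R\text{ for }(u,v)\text{ in }M\}.$$
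A ***certificate*** for $\hat D$ consists of a uniformly random $s$-element set $R$, the set $C_R(\hat D)$, and a checksum of $\tilde O(n)$ bits, defined in Section 2.

**Theorem 1.** *Let $1\le s\le\sqrt n$. For any matrix $\hat D$, a certificate with $s$ pivots can be computed in time $\tilde O(n^3)$ and has expected size $\tilde O(n^3/s)$. There is an algorithm that takes a graph $G$ with non-negative real weights, a matrix $\hat D$, and a purported certificate, and has the following guarantees.*

1. *For every input, it outputs the distance matrix of $G$ with probability at least $1-n^{-2}$.*
2. *If the certificate was computed from $\hat D$, with $R$ independent of $G$, the output is always correct and the expected running time is*
$$\tilde O\Big(\frac{n^3}{s}+\min\Big\{\frac{sK}{n},\ \sum_{u,v}\min\Big(n,\frac{s^2K_{uv}}{n}\Big)\Big\}\Big).$$

*Given random access to such certificates for all powers of two $s\le\sqrt n$, APSP is solved in expected time $\tilde O(n^{2.5}+\min\{\eta n,\,n\sqrt K\})$, without knowledge of $\eta$ or $K$.*

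The running time is truly subcubic whenever $K$ is polynomially smaller than its trivial bound $n^4$. Section 8 shows that, under the combinatorial Boolean Matrix Multiplication (BMM) conjecture [18], no combinatorial algorithm improves either error term polynomially.

The algorithm also computes $C_R(D)$, which is what the next instance needs. This gives our second result, which uses no external predictions.

**Theorem 2.** *There is a Las Vegas algorithm that solves APSP online on graphs $G_1,G_2,\dots$ with a common vertex set and non-negative real weights. Let $K_t$ and $\eta_t$ be the errors of the distance matrix of $G_{t-1}$ as a prediction for $G_t$. For every sequence and every $T$, the first $T$ answers take expected total time*
$$\tilde O\Big(n^3+Tn^{2.5}+n\cdot\min\Big\{\sum_{t=2}^T\eta_t,\ \sum_{t=2}^T\sqrt{K_t}\Big\}\Big).$$

Only consecutive graphs have to be similar. The last graph may be unrelated to the first.

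A stated motivation of [15] is to obtain warm starts for other APSP-hard problems. Radius, median, and minimum-weight directed cycle can be read off from $D$ and $G$ in quadratic time. Section 7 treats weighted parsing, which is APSP-hard [16], together with other interval dynamic programs.

Our errors and that of [15] are incomparable. Their measure ignores reorderings far from the top of a ranking, while ours count them. On the other hand, take a three-layer graph and make one unlisted middle vertex the best choice for all outer pairs. Their error becomes $\Theta(n^2)$ and their bound cubic, whereas $K=O(n^3)$ and our bound stays $\tilde O(n^{2.5})$. For a single instance, running the two algorithms side by side gives the better guarantee.

**Algorithm outline.** Stage 1 verifies that the certificate belongs to $\hat D$. Distances to and from the pivots are cheap to compute directly. A vertex therefore matters for $(u,v)$ only if it beats every pivot, and such a vertex is either listed in the certificate or has overtaken a pivot.

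Stage 2 builds a data structure that finds the overtakings. By Fredman's trick, each is a dominance relation between a point depending on $u$ and a point depending on $v$, so range searching can list them. This gives the term $n\sqrt K$. For the term $\eta n$ we must stop paying for badly predicted pairs, although a pair cannot be deleted from a range tree on its endpoints. We handle this by counting inversions in two ways and subtracting.

Stage 3 determines the distances in increasing order and feeds each to the data structure once it is final. The data structure sees only true distances, which is why the error can be defined on $D$ itself.

Several ingredients come from earlier work:

- Chan [8] combined Fredman's trick with dominance reporting.
- Comparing against a small set of pivots is from [9], and the Dijkstra-like order on pairs is from [15].
- The checksum uses Williams' batch evaluation technique [19], as in [1].
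- Charging time to inversions is standard in adaptive sorting [11], and repairing failed comparisons is the principle of kinetic data structures [3].

### 1.2 Learnability

Suppose the graphs are drawn from an arbitrary distribution, with any dependence among the edge weights. A *comparison predictor* guesses, for each quadruple $(u,v,w,r)$, whether $w$ beats $r$ for $(u,v)$. Its guesses need not come from a matrix or even be transitive. Let $\mathrm{OPT}$ be the least expected number of wrong guesses of a fixed comparison predictor.

**Corollary 3.** *Let $\hat D$ be the distance matrix of one sample. After $\tilde O(n^3)$ preprocessing, an independent sample is solved in expected time $\tilde O(n^{2.5}+n\sqrt{\mathrm{OPT}})$, where the expectation includes both samples.*

*Proof.* For a quadruple $x=(u,v,w,r)$, let $\pi_x$ be the probability that $w$ beats $r$ for $(u,v)$. By independence,
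$$\mathbb E K=\sum_x\pi_x(1-\pi_x)\le\sum_x\min(\pi_x,1-\pi_x)=\mathrm{OPT}.$$
Apply Theorem 1 and $\mathbb E\sqrt K\le\sqrt{\mathbb EK}$. ∎

The two open problems of [15] ask for a cleaner error and for approximate learning. We achieve these aims by changing the measure, and do not settle the problems for the original measure.

### 1.3 Open problems

Our lower bound matches Theorem 1 for $K\ge n^3$, but does not justify the term $n^{2.5}$ for smaller errors.

**Open Problem 1.** Is time $\tilde O(n^2+n\sqrt K)$ achievable?

Both of our bounds would follow from one that charges each pair separately.

**Open Problem 2.** Is time $\tilde O(n^{2.5}+\sum_{u,v}\sqrt{K_{uv}})$ achievable?

### 1.4 Notation and preliminaries

We take $V=\{1,\dots,n\}$ with $n\ge2$. We set $w_G(u,u)=0$, and $w_G(u,v)=\infty$ for missing edges. Real numbers are only added, subtracted, and compared. All other operations use words of $O(\log n)$ bits, and $\tilde O$ hides factors polylogarithmic in $n$.

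We use two standard tools.

- **Range trees** [4, 5]. A set of $n^{O(1)}$ points in constant dimension can be maintained under insertions in amortized time $\tilde O(1)$, using only comparisons of coordinates. The $k$ points in an axis-parallel box can be counted in time $\tilde O(1)$ and listed in time $\tilde O(k+1)$.
- **Polynomial arithmetic** [13]. Over a prime field of size $n^{O(1)}$, a polynomial of degree less than $d$ can be interpolated from, or evaluated at, $d$ distinct points in time $\tilde O(d)$.

Let $I_{uv}$ be the number of inversions $(w,r)$ of $(u,v)$ with $r\in R$.

**Observation 4.** *Let $R$ be a uniformly random $s$-element set, and fix $D$, $\hat D$, and $M$. Then $\mathbb E I_{uv}=sK_{uv}/n$. The number of vertices $w$ with $(u,w,v)\in C_R(M)$ has expectation at most $n/s$, and it is at least $x$ with probability at most $e^{-xs/n}$.*

*Proof.* Each vertex is a pivot with probability $s/n$, which gives the first claim. Sort $V$ by $\ell^M_{uv}$, breaking ties by index. Every counted vertex precedes the first pivot. The expected number of vertices before the first pivot is $(n-s)/(s+1)$. The first $x$ vertices avoid $R$ with probability at most $(1-x/n)^s$. ∎

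For vertices $w$ and $r$, define the ***labels***
$$a^M_{wr}(u)=M[u,w]-M[u,r],\qquad b^M_{wr}(v)=M[r,v]-M[w,v].$$
As in [15], $\infty-\infty$ means $+\infty$ in $a$ and $-\infty$ in $b$.

**Observation 5 (Fredman's trick [12]).** *Vertex $w$ beats $r$ for $(u,v)$ in $M$ if and only if $a^M_{wr}(u)<b^M_{wr}(v)$.*

*Proof.* If all four entries are finite, rearrange the inequality. If $\ell^M_{uv}(w)=\infty$, then $a=+\infty$ or $b=-\infty$, and both statements are false. Otherwise $\ell^M_{uv}(w)<\infty=\ell^M_{uv}(r)$. Then $a<+\infty$ and $b>-\infty$, and at least one of them is infinite, so both statements are true. ∎

We write $a,b$ for the labels of $D$ and $\hat a,\hat b$ for those of $\hat D$.

### 1.5 Organization

Sections 2–4 present the three stages and prove Theorem 1. Section 5 proves Theorem 2. Section 6 treats negative weights, Section 7 dynamic programs, and Section 8 the lower bound.

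## 2 Stage 1: Verifying the certificate

Checking that a listed triple belongs to $C_R(\hat D)$ is easy. To check that none is missing, it then suffices to certify the size of $C_R(\hat D)$.

**Lemma 6.** *Given $\hat D$ and a set $R$ of $s$ pivots, one can compute $C_R(\hat D)$ and a checksum of $\tilde O(n)$ bits in time $\tilde O(n^3)$. There is a test that takes $\hat D$, $R$, a set of triples $C$, and a purported checksum, and runs in time $\tilde O(n^2s+|C|)$. It always accepts $C_R(\hat D)$ with its checksum. If $C\ne C_R(\hat D)$, it accepts with probability at most $n^{-2}$, whatever the checksum.*

*Proof.* Let $r(u,v)$ be the pivot minimizing $\ell^{\hat D}_{uv}$, with ties broken by index. Then $(u,w,v)\in C_R(\hat D)$ exactly when $w$ beats $r(u,v)$ for $(u,v)$ in $\hat D$.

For each $(w,r)\in V\times R$, sort the $2n$ labels $\hat a_{wr}(\cdot)$ and $\hat b_{wr}(\cdot)$ together. Replace each by its rank, giving equal labels equal ranks. A rank has $L=\lceil\log_2 2n\rceil$ bits, written with the most significant first.

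Let $p$ be a prime with $n^5<p\le2n^5$. For $u\in V$ and $r\in R$, let $A_{ur}(z)$ be the vector of $L$ polynomials over $\mathbb F_p$, of degree less than $n$, whose value at each $z=w\in V$ is the bit vector of the rank of $\hat a_{wr}(u)$. Define $B_{vr}(z)$ from $\hat b_{wr}(v)$ in the same way.

On bit vectors, the polynomial
$$\mathrm{LT}(x,y)=\sum_{i=1}^L(1-x_i)\,y_i\prod_{j<i}(1-x_j-y_j+2x_jy_j)$$
is the indicator of $x<y$. Put
$$Q(z)=\sum_{u,v}\mathrm{LT}\big(A_{u,r(u,v)}(z),\,B_{v,r(u,v)}(z)\big).$$
Its degree is less than $2Ln$. By Observation 5,
$$\sum_{w=1}^nQ(w)\equiv|C_R(\hat D)|\pmod p.\tag{1}$$
The checksum consists of $p$ and the coefficients of $Q$.

Given a purported checksum $(p,\tilde Q)$, the test checks that:

- $p$ is a prime in the stated range and $\deg\tilde Q<2Ln$;
- the triples of $C$ are distinct and belong to $C_R(\hat D)$;
- $\sum_{w=1}^n\tilde Q(w)\equiv|C|\pmod p$;
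- $\tilde Q(z)=Q(z)$ at one uniformly random $z\in\mathbb F_p$.

**Running time.** The pivots $r(u,v)$ and all ranks take time $\tilde O(n^2s)$. Each listed triple is then checked in constant time. The vectors $A_{ur}$ and $B_{vr}$ contain $2nsL$ polynomials, each interpolated and evaluated in time $\tilde O(n)$. The sum defining $Q(z)$ takes a further $\tilde O(n^2)$. This gives the bound for the test.

To produce the checksum, evaluate all these polynomials at $2Ln$ points, evaluate the sum at each point, and interpolate $Q$. This takes time $\tilde O(n^3)$, as does listing $C_R(\hat D)$ by brute force.

**Correctness.** A genuine certificate passes by (1). Suppose that $C\ne C_R(\hat D)$ passes the first three checks. Then $|C|<|C_R(\hat D)|\le n^3<p$, so (1) gives $\tilde Q\ne Q$. These polynomials agree at a random point with probability at most $2Ln/p\le n^{-2}$. ∎

## 3 Stage 2: Monitoring the inversions

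Call a triple $(u,w,v)$ ***displaced*** if $(w,r)$ is an inversion of $(u,v)$ for some pivot $r$.

A ***monitor*** is a data structure initialized with $\hat D$, $R$, and the rows and columns of $D$ indexed by $R$. All $n^2$ entries of $D$ are then revealed to it, one at a time and in any order. It must report each displaced triple $(u,w,v)$ as soon as both $D[u,w]$ and $D[w,v]$ have been revealed. It may also report other triples whose two entries have been revealed.

**Lemma 7.** *There are two deterministic monitors:*

1. *a listing monitor with total time $\tilde O\big(n^2s+\sum_{u,v}I_{uv}\big)$;*
2. *a counting monitor with total time $\tilde O\big(n^2s+\sum_{u,v}\min(n,\,sI_{uv})\big)$.*

*Proof.* An entry can be the left part $D[u,w]$ or the right part $D[w,v]$ of a triple. We treat its revelation as a left event followed by a right event.

For each $(w,r)\in V\times R$, keep two range trees:

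- The left tree holds $(u,a_{wr}(u),\hat a_{wr}(u))$ for each $u$ whose left event $(u,w)$ has occurred.
- The right tree holds $(v,b_{wr}(v),\hat b_{wr}(v))$ for each $v$ whose right event $(w,v)$ has occurred.

An event causes $s$ insertions. Their coordinates are available because the pivot rows and columns are known. By Observation 5, $(w,r)$ is an inversion of $(u,v)$ exactly when
$$b_{wr}(v)>a_{wr}(u)\quad\text{and}\quad\hat b_{wr}(v)\le\hat a_{wr}(u).\tag{2}$$
We describe a left event $(u,w)$. Right events are symmetric.

**The listing monitor.** For each pivot $r$, list the vertices $v$ in the right tree of $(w,r)$ that satisfy (2), and report $(u,w,v)$ for each.

**The counting monitor.** Each pair $(u,v)$ has a counter, initially zero, and becomes *marked* when the counter reaches $\lceil n/s\rceil$. At that moment we build a private range tree for the pair, on the multiset of $s$ points
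$$\big(\ell^D_{uv}(r),\ \ell^{\hat D}_{uv}(r)\big),\qquad r\in R.$$

During the event $(u,w)$, define $c(v)$ as follows. If the right event $(w,v)$ has occurred, $c(v)$ is the number of pivots $r$ for which $(w,r)$ is an inversion of $(u,v)$. Otherwise $c(v)=0$. We have two ways to access these numbers.

- For an interval $J\subseteq V$, the sum $\sum_{v\in J}c(v)$ is obtained with $s$ counting queries. For each $r$, count the points in the right tree of $(w,r)$ that satisfy $v\in J$ and (2).
- For a marked pair $(u,v)$ whose right event $(w,v)$ has occurred, $c(v)$ is obtained with one query to the private tree. Count the points with first coordinate greater than $\ell^D_{uv}(w)$ and second coordinate at most $\ell^{\hat D}_{uv}(w)$.

First go through the marked pairs $(u,v)$. For each one whose right event has occurred, compute $c(v)$ and report $(u,w,v)$. Sort these values by $v$ and form their prefix sums. By subtraction, we can now compute
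$$\sum_{v\in J,\ (u,v)\text{ unmarked}}c(v)$$
for any interval $J$ in time $\tilde O(s)$.

Starting from $J=V$, recursively halve every interval on which this sum is positive. All terms are non-negative, so the search finds exactly the unmarked pairs $(u,v)$ with $c(v)>0$. If there are $k$ of them, it takes time $\tilde O((k+1)s)$. After the search, report their triples and increment their counters.

**Correctness.** Consider the later of the two events of a displaced triple. The point for the earlier event is already in each relevant tree, so the listing monitor reports the triple. The counting monitor reports it unconditionally if the pair is marked, and through the search otherwise.

**Running time.** Both monitors spend $\tilde O(s)$ on each of the $2n^2$ events, in addition to the following costs. The listing monitor lists each inversion with a pivot exactly once.

In the counting monitor, the counter of $(u,v)$ is incremented at most $\min(I_{uv},\lceil n/s\rceil)$ times, at cost $\tilde O(s)$ each. A marked pair costs a further $\tilde O(s)$ for its tree and $\tilde O(1)$ in each of at most $2n$ events. Since a marked pair has $sI_{uv}\ge n$, every pair costs $\tilde O(\min(n,sI_{uv}))$. ∎

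## 4 Stage 3: Computing the distances and the next certificate

The following fact connects the certificate to the monitor.

**Observation 8.** *Every triple in $C_R(D)$ belongs to $C_R(\hat D)$ or is displaced.*

*Proof.* If $(u,w,v)\in C_R(D)\setminus C_R(\hat D)$, then $w$ fails to beat some pivot $r$ in $\hat D$, but beats it in $D$. ∎

**Lemma 9.** *Given a graph $G$ with non-negative weights, $\hat D$, $R$, and $C=C_R(\hat D)$, one can deterministically compute both $D$ and $C_R(D)$ in time $\tilde O(n^2s+|C|+\mu)$, where $\mu$ is the total time of either monitor.*

*Proof.* The algorithm maintains tentative distances $X$.

1. Run Dijkstra's algorithm to and from every pivot, and initialize the monitor.
2. Set $X[u,v]=\min\{w_G(u,v),\ \min_{r\in R}\ell^D_{uv}(r)\}$. Put all pairs into a priority queue keyed by $X$.
3. While the queue is non-empty, extract a pair $(x,y)$ of minimum key and reveal $X[x,y]$ to the monitor as $D[x,y]$. Consider the triples that the monitor now reports, and the triples $(u,w,v)\in C$ for which the second of $(u,w)$ and $(w,v)$ has just been extracted. For each such triple with $(u,v)$ still in the queue, set
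$$X[u,v]\leftarrow\min\{X[u,v],\ X[u,w]+X[w,v]\}.$$
4. Output $X$. Among the triples that are in $C$ or were reported, output those with $\ell^X_{uv}(w)<\min_{r\in R}\ell^D_{uv}(r)$, without duplicates.

**Correctness.** Every finite value of $X$ is the length of a walk, so $X\ge D$ throughout. Suppose some pair is extracted with $X[x,y]>D[x,y]$, and consider the moment just before the first such extraction. So far the monitor has received only true distances, so its guarantee applies.

Fix a simple shortest path from $x$ to $y$. Among its subpaths whose pair of endpoints is still in the queue, choose one with the fewest edges, and let $(u,v)$ be that pair. We claim that $X[u,v]=D[u,v]$.

If the subpath has at most one edge, the claim follows from step 2. Otherwise let $w$ be an inner vertex, so that $\ell^D_{uv}(w)=D[u,v]$. By minimality, both $(u,w)$ and $(w,v)$ have been extracted, and their values are correct. There are two cases.

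- Some pivot $r$ has $\ell^D_{uv}(r)\le\ell^D_{uv}(w)$. Then step 2 already set $X[u,v]=D[u,v]$.
- Otherwise $(u,w,v)\in C_R(D)$. By Observation 8 the triple is in $C$ or has been reported, so step 3 has processed it.

This proves the claim. As weights are non-negative,
$$X[u,v]=D[u,v]\le D[x,y]<X[x,y],$$
contradicting the choice of a minimum key. Hence the output is $D$. By Observation 8, step 4 outputs exactly $C_R(D)$.

**Running time.** Steps 1 and 2 take time $\tilde O(n^2s)$. Store each triple of $C$ with its two pairs $(u,w)$ and $(w,v)$. Then each extraction, each triple of $C$, and each report costs $\tilde O(1)$ outside the monitor. ∎

*Proof of Theorem 1.* The construction time and size of a certificate follow from Lemma 6 and Observation 4.

Run the test of Lemma 6. If the certificate is malformed or rejected, run the Floyd–Warshall algorithm. Otherwise interleave two runs of Lemma 9, one with each monitor, and stop when either finishes. The output can be wrong only if the test accepts an incorrect set $C$. This proves both correctness claims.

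Since $s\le\sqrt n$, we have $n^2s\le n^3/s$. Observation 4 and concavity give
$$\mathbb E|C|\le\frac{n^3}s,\qquad \mathbb E\sum_{u,v}I_{uv}=\frac{sK}n,\qquad \mathbb E\min(n,sI_{uv})\le\min\Big(n,\frac{s^2K_{uv}}n\Big).$$
Together with Lemma 7, this proves the bound for a given $s$.

Finally, interleave the runs for all powers of two $s\le\sqrt n$. Each run reads its certificate only as it proceeds. For the largest $s$, the second error term is at most
$$\sum_{u,v}\min(n,K_{uv})\le\eta n+n^{2.5},$$
and the first is at most $n^{2.5}$ if $K\le n^3$. If $K>n^3$, then $1\le n^2/\sqrt K<\sqrt n$. Some run then has $s=\Theta(n^2/\sqrt K)$ and takes expected time $\tilde O(n\sqrt K)$. ∎

## 5 Sustaining the warm start

A large change calls for few pivots and a large certificate. Such a certificate is too expensive to renew after every small change. We therefore keep one certificate for each scale and let the large ones become outdated until they are needed. No checksums are required, since the algorithm produces all certificates itself.

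*Proof of Theorem 2.* Write $D_t$ for the distance matrix of $G_t$. We give one algorithm for each of the two sums. Interleaving them, and taking each answer from whichever produces it first, gives the minimum.

For $\sum_t\eta_t$, fix a random set $R$ of $\lfloor\sqrt n\rfloor$ pivots. Compute $D_1$ and $C_R(D_1)$ by brute force. At each later step, apply Lemma 9 with the counting monitor and $\hat D=D_{t-1}$. As in Theorem 1, step $t$ takes expected time $\tilde O(n^{2.5}+\eta_tn)$.

For $\sum_t\sqrt{K_t}$, let $h=\lfloor\log_2\sqrt n\rfloor$. For each *level* $i=0,\dots,h$, put
$$s_i=2^{h-i},\qquad B_i=n^3/s_i.$$
Let $R_i$ consist of the first $s_i$ vertices of one uniformly random permutation. For $j\le i$ we have $R_j\supseteq R_i$, and hence $C_{R_j}(M)\subseteq C_{R_i}(M)$ for every $M$.

Level $i$ stores a time $\tau_i$, the matrix $D_{\tau_i}$, and the set $C_{R_i}(D_{\tau_i})$. Initially every $\tau_i$ is $1$, at a total cost of $\tilde O(n^3)$. Step $t\ge2$ proceeds as follows.

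- For $i=0,1,\dots$, attempt Lemma 9 with the data of level $i$ and the listing monitor. Abort the attempt once the monitor has listed more than $B_i$ inversions.
- After the first successful attempt, say at level $i$, output $D_t$. For every $j\le i$, set $\tau_j=t$ and obtain $C_{R_j}(D_t)$ by filtering $C_{R_i}(D_t)$.

**Correctness.** Level $h$ has one pivot, so its monitor lists at most $n^3=B_h$ inversions. Some attempt therefore succeeds, and its output is correct by Lemma 9.

**Running time.** An attempt at level $i$ with stored set $C$ costs $\tilde O(B_i+|C|)$, including the filtering if it succeeds. Every level attempted in a step is overwritten in that step. Thus each stored set is used by at most one attempt.

Call $t$ *exceptional* if $|C_{R_i}(D_t)|>10B_i\ln n$ for some $i$. By Observation 4 and a union bound over pairs and levels, this has probability at most $n^{-7}$. The attempts that use sets stored at an exceptional time $t$ cost $\tilde O(n^3)$ in total, so their expected contribution is negligible. Every other attempt at level $i$ costs $\tilde O(B_i)$.

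The attempts at level $0$ cost $\tilde O(Tn^{2.5})$ altogether. An attempt at level $i+1$ follows an abort at level $i$, and $B_{i+1}=2B_i$. It remains to bound $\sum_iN_iB_i$, where $N_i$ is the number of aborts at level $i$.

Let $Y_{ij}$ be the total number of inversions $(w,r)$ with $r\in R_i$ when $D_{j-1}$ is the prediction for $D_j$. Suppose level $i$ aborts at step $t$ with stored time $\tau$. A strict comparison that holds in $D_t$ but not in $D_\tau$ must have turned from false to true at some step $j\in(\tau,t]$. Therefore $\sum_{\tau<j\le t}Y_{ij}>B_i$, which implies
$$B_i\le\sum_{\tau<j\le t}\min(B_i,Y_{ij}).$$
Level $i$ is overwritten at step $t$, so the intervals $(\tau,t]$ of its aborts are disjoint. Summing over them and using concavity and Observation 4, we get
$$\mathbb E[N_iB_i]\le\sum_{j=2}^T\mathbb E\min(B_i,Y_{ij})\le\sum_{j=2}^T\min\Big(\frac{n^3}{s_i},\frac{s_iK_j}{n}\Big)\le\sum_{j=2}^Tn\sqrt{K_j}.$$
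The last step bounds a minimum by the geometric mean. Summing over the $O(\log n)$ levels completes the proof. ∎

## 6 Handling negative edge weights

Suppose $G$ has negative edges but no negative cycle. As in [15], apply Johnson's reweighting [14]. One single-source computation gives a potential $\phi$ that makes all weights $w_G(u,v)+\phi(u)-\phi(v)$ non-negative.

Reweighting adds $\phi(u)-\phi(v)$ to $\ell^D_{uv}(w)$ for every $w$, so it changes no ranking and no inversion. The prediction and its certificate can stay as they are. Theorems 1 and 2 thus hold with one additional negative-weight single-source computation per graph. For polynomially bounded integer weights this takes expected time $\tilde O(n^2)$ [6], and the bounds are unchanged.

## 7 Warm-starting interval dynamic programs

An ***interval dynamic program*** fills a constant number of tables, indexed by $1\le i<j\le n$, with values in $\mathbb R\cup\{\infty\}$. The entries at $(i,j)$ are computed in time $\tilde O(1)$ from the input, from entries at shorter intervals, and from a constant number of minima of the form
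$$\min_{i<k<j}\ Y[i,k]+Z[k,j],\tag{3}$$
where $Y$ and $Z$ are tables. Examples are minimum-weight parsing for a fixed grammar in Chomsky normal form, RNA folding with real base-pair scores, and polygon triangulation with arbitrary chord weights.

Given an old and a new instance of the same size, let $K$ count the tuples $(Y,Z,i,j,k,r)$ with $k,r\in(i,j)$ for which $k$ gives a strictly smaller value than $r$ in (3) in the new instance but not in the old one.

**Theorem 10.** *After $\tilde O(n^3)$ preprocessing of the old instance, a Las Vegas algorithm fills all tables of the new instance in expected time $\tilde O(n^{2.5}+n\sqrt K)$.*

*Proof.* Treat each expression (3) separately, and choose a random set $R$ of $s\le\sqrt n$ pivots. In preprocessing, store for each $(i,j)$ the indices $k\in(i,j)$ that are strictly better than every pivot in $(i,j)$ in the old instance. To bound their number, order $(i,j)$ by old value and place all other indices last. The stored indices precede the first pivot, so there are at most $n/s$ of them in expectation.

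For each index $k$ and pivot $r\ne k$, keep two range trees as in the listing monitor:

- Each $i<\min(k,r)$ contributes the new and old values of $Y[i,k]-Y[i,r]$.
- Each $j>\max(k,r)$ contributes the new and old values of $Z[r,j]-Z[k,j]$.

Fill the tables by increasing interval length. Insert a point as soon as its two new entries are known, and query the opposite tree with (2). Whenever $i$ and $j$ form an inversion, report $k$ to $(i,j)$. Evaluate (3) only over the pivots in $(i,j)$, the stored indices, and the reported indices.

**Correctness.** The four entries of an inversion of $(i,j)$ belong to shorter intervals. All inversions of $(i,j)$ with a pivot are therefore reported before $(i,j)$ is evaluated. If no pivot attains the minimum, an optimal index beats all pivots in $(i,j)$. As in Observation 8, it is stored or reported.

**Running time.** There are $O(n^2s)$ insertions, queries, and pivot evaluations. In expectation there are $O(n^3/s)$ stored indices and $sK/n$ reports. Interleaving all powers of two $s\le\sqrt n$ gives the bound, as in Theorem 1. ∎

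## 8 The dependence on the error is optimal

An arbitrary rectangular min-plus product fits inside an instance with small error. Improving either error term would therefore speed up min-plus product without any prediction.

**Theorem 11.** *Let $\varepsilon>0$ and $\sqrt n\le m\le n$. Suppose that, after polynomial preprocessing of $\hat D$, an algorithm solves in expected time $O(n^{2-\varepsilon}m)$ either*

1. *all $3n$-vertex instances with $K\le n^2(m+2)^2$, or*
2. *all $3n$-vertex instances with $\eta\le nm$.*

*Then a combinatorial reduction gives an algorithm for the $N\times N$ min-plus product with expected time $O(N^{3-\delta})$, for some $\delta>0$.*

*Proof.* Take three layers $V_1,V_2,V_3$, with all edges from $V_1$ to $V_2$ and from $V_2$ to $V_3$. Pad with isolated vertices to $3n$ vertices. The distances from $V_1$ to $V_3$ form the min-plus product of the two weight matrices, whose entries we may take finite and non-negative. Let $\hat D$ be the distance matrix of this graph with all weights zero.

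For any weights, $D$ and $\hat D$ have the same infinite entries. So both vertices of an inversion of $(u,v)$ have finite $\ell_{uv}$. For $(u,v)\in V_1\times V_3$, there are $|V_2|+2$ such vertices. For any other pair, only $u$ and $v$ can qualify, and they are tied. Hence
$$K\le|V_1||V_3|(|V_2|+2)^2,\qquad\eta\le|V_1||V_3|.$$
Choose layer sizes $(n,m,n)$ in case 1 and $(m,n,n)$ in case 2. After preprocessing $\hat D$ once, the assumed algorithm computes every product of this shape in expected time $O(n^{2-\varepsilon}m)$.

Let $n=\lfloor N^\gamma\rfloor$, where $\gamma>0$ is small enough that preprocessing takes time $O(N^2)$. Split the $N\times N$ product into $O(N^3/(n^2m))$ products of the chosen shape. Building an instance and merging its result take time $O(n^2)$, which is dominated by the time to write its distance matrix. The total is $O(N^2+N^3/n^\varepsilon)$, as required. ∎

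In the two cases, $n\sqrt K$ and $\eta n$ respectively are $O(n^2m)$. Min-plus product contains Boolean matrix multiplication as a special case. Under the combinatorial BMM conjecture, the bounds of Theorem 1 are therefore optimal for combinatorial algorithms, up to subpolynomial factors, for every $K\ge n^3$ and for every $\eta\ge n^{1.5}$. This holds even with trusted preprocessing of any polynomial cost. Savings by algebraic methods, such as those of [2], are not excluded.
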